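# Active Target Defense Differential Game with Three Turn-Limited Vehicles: Exact Solution at Long Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Attacker missile pursues a Target aircraft, and a Defender missile tries to intercept the Attacker. We study the game in which all three vehicles have constant speed and bounded lateral acceleration, and the payoff is the Attacker's miss distance. Speeds and acceleration bounds increase strictly from Target to Attacker to Defender. The dimension and the Defender's capture radius are arbitrary, and the kinematics are not linearized. An explicit finite-dimensional max-min problem assigns a heading to each vehicle. We prove that it gives the exact value of the game, and we construct saddle-point strategies, under three conditions: no vehicle must exactly reverse its course, the Defender's closing speed exceeds the Target's speed, and the initial ranges exceed a threshold that depends on the margins in the first two conditions. Without the first condition, the simple-motion solution corrected by three closed-form turning terms is accurate up to an error inversely proportional to the range. The second condition always holds if the Defender's speed exceeds the sum of the other two speeds. For every Defender speed strictly between the Attacker's speed and this sum, there are acceleration bounds and arbitrarily distant initial states at which a weaving Target beats the formula.

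## I. Introduction

Pursuit-evasion games with more than two agents arise throughout guidance and robotics, but exact solutions are mostly confined to agents that can change heading instantaneously [1]. Active target defense, which goes back to Boyell [2], is a central example. An Attacker ($A$) pursues a Target ($T$), which cooperates with a Defender ($D$) so that the Attacker is intercepted first.

One line of work retains the lateral accelerations of the vehicles and linearizes the kinematics about collision triangles. Cooperative guidance laws were obtained in this way in [3], [4], and a three-player game with bounded controls was studied in [5]. Reference [6] compared one-way and two-way cooperation. In these models the collision geometry is given in advance.

A second line of work lets the players choose the geometry, but gives them simple motion. Garcia, Casbeer, and Pachter [7], whose paper is our starting point, treated a Defender faster than the Attacker. They located the interception point by a sixth-order equation and found the critical speed ratio for Target survival. The game with equally fast missiles is solved in [8], [9], and capture radii and a surface-bound Target are treated in [10]. The reason given in [8] for assuming simple motion is that the engagement takes place at long range.

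Less is known when turn limits and nonlinear kinematics are combined. In [11], [12] the Defender is turn-limited while the other two agents keep simple motion. For two turn-limited vehicles in the plane, Cockayne [13] proved that point capture is possible from every state exactly when the pursuer is faster and has at least the evader's lateral acceleration. Rublein [14] considered the spatial problem. Chaudhari and Chakraborty [15] showed that, at large separation, time-optimal play between a superior pursuer and an evader consists of a turn followed by a straight line. These are the closest results to ours. We know of no earlier determination of the value when all three vehicles are turn-limited.

In this paper all three agents are Dubins vehicles [16], with speeds and acceleration bounds increasing from $T$ to $A$ to $D$. Theorem 1 gives the exact value and a saddle point at long range, provided no vehicle must reverse its course and the Defender closes faster than the Target flies. Under optimal play each vehicle turns hard once and then flies straight. Theorem 2 removes the restriction on headings, at the price of an error that vanishes with range, and identifies the correction to the solution of [7]. Theorem 3 shows that the closing-speed condition cannot be omitted. Our range threshold is conservative, and we make no claim about short range.

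The method is a direct verification. A linear identity splits the game into two pursuits, and in each of them the pursuer answers any evasive maneuver at a weighted cost no greater than the evader's. The guidance law is built on classical parallel navigation [17], and its comparison of accelerations is in the spirit of [13].

Section II formulates the game. Section III constructs the candidate solution, and Section IV proves its optimality. Section V treats the critical Defender speed. Sections VI and VII contain examples and conclusions.

## II. Differential Game

The vehicles move in $\mathbb R^n$, $n\ge2$. An admissible path of vehicle $i\in\{T,A,D\}$ has given initial position and velocity, has Lipschitz velocity, and satisfies
$$\dot x_i=v_i,\qquad |v_i|=V_i,\qquad |\dot v_i|\le a_i\ \text{ a.e.}\tag{1}$$
The minimum turn radius is $R_i=V_i^2/a_i$. We also write $T(t),A(t),D(t)$ for the positions and $T_0,A_0,D_0$ for their initial values. We normalize $V_T=\alpha$, $V_A=1$, $V_D=\beta$, and assume throughout that
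$$0<\alpha<1<\beta,\qquad 0<a_T<a_A<a_D.\tag{2}$$

The Defender has capture radius $r\ge0$. Interception occurs at the first time $t_c\le\infty$ at which $|A-D|\le r$. The Attacker minimizes, and the Target-Defender team maximizes, the miss distance
$$J=\inf_{0\le t\le t_c}|T(t)-A(t)|.\tag{3}$$
A hit simultaneous with interception therefore counts as a hit. On the optimal trajectories found below, $J$ equals the separation at interception, which is the payoff of [7].

A *strategy* assigns admissible paths to the opponent's paths causally: the response on $[0,t]$ depends only on the opponent's paths on $[0,t]$. We allow finitely many fixed decision times, the first being the initial time. Given the opponent's history up to one of them, the response until the next must depend continuously on the opponent's paths, with respect to locally uniform convergence of velocities.

Two opposing strategies always have a common play. Indeed, from each decision time onward, delay the Attacker's prescribed velocity by a small amount. This determines a play step by step. As the delay tends to zero, the Arzelà-Ascoli theorem and continuity give a play consistent with both strategies.

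Let $J^-$ be the supremum of the payoffs that the team can guarantee against all Attacker paths. Let $J^+$ be the infimum of those that the Attacker can guarantee against all team paths. Because common plays exist, $J^-\le J^+$. When they agree, their common value is the *value* of the game.

The range of the engagement is
$$L=\min\{|T_0-A_0|,\ |A_0-D_0|-r\}.$$
The letters $C$ and $K$ denote sufficiently large constants that may change from line to line. They depend only on $\alpha,\beta,a_T,a_A,a_D$.

## III. Turn-Straight Solution

### A. Paths of a Single Vehicle

In this subsection we omit the index $i$. Let $u$ be a unit vector, and write the initial velocity as $v_0=V(u\cos\psi+\nu\sin\psi)$. Here $\nu\perp u$ is a unit vector and $\psi=\psi(u)\in[0,\pi]$ is the *turn angle*. If $\psi\in\{0,\pi\}$, any $\nu$ may be chosen.

The *turn-straight path* $\bar x$ turns at maximum acceleration in the plane of $u$ and $\nu$ until its heading is $u$, and then flies straight. Every such turn is complete by the time $t_1=\pi\max_iV_i/a_i$. With $g(\psi)=\psi-\sin\psi$, integration gives
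$$\bar x(t)=X+Vtu\quad(t\ge t_1),\qquad X=x_0-Rg(\psi)u+R(1-\cos\psi)\nu .\tag{4}$$
In particular $|X-x_0|\le C$. For $m\neq0$ define
$$b(m)=m\cdot x_0-R|m|\,g\big(\psi(m/|m|)\big).\tag{5}$$
This function is positively homogeneous, and $b(u)=u\cdot X$. The *loss* of an admissible path $x$ is
$$\ell(t)=u\cdot(\bar x(t)-x(t)).$$

**Proposition 1.** *The loss is nondecreasing, and $|v-\bar v|^2=2V\dot\ell$ for $t\ge t_1$. If $\psi\le\pi-\delta$ with $\delta>0$, then:*

*(a) $|v-\bar v|^2\le(2\pi V/\delta)\,\dot\ell$ for all $t$;*

*(b) $b$ is $C^1$ near $u$ with $\nabla b(u)=X$, and $|b(u')-u'\cdot X|\le(C/\delta)(1-u\cdot u')$ for every unit vector $u'$.*

*Proof.* After the turn, $\bar v=Vu$, so $|v-\bar v|^2=2V(V-u\cdot v)=2V\dot\ell$. During the turn put $\sigma=at/V\le\psi$. The angle between $v$ and $v_0$ is at most $\sigma$. Hence $u\cdot v\le u\cdot\bar v$, which gives monotonicity, and $v_0\cdot(\bar v-v)\le0$.

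We have $\bar v\sin\psi=v_0\sin(\psi-\sigma)+Vu\sin\sigma$. Taking the scalar product with $\bar v-v$ gives
$$\tfrac12|v-\bar v|^2\sin\psi\le V\dot\ell\sin\sigma .$$
Since $\sin\sigma/\sin\psi\le\pi/\delta$, part (a) follows.

Differentiating (5) gives $\nabla b=X$ wherever $\psi<\pi$. The derivative of $X$ with respect to the heading is bounded by $C(1+\tan(\psi/2))$. Taylor's formula therefore proves (b) when $u'$ is within angle $\delta/2$ of $u$. Otherwise, since $b(m)-m\cdot x_0$ is Lipschitz, the left side is at most $C|u'-u|\le(C/\delta)|u'-u|^2$. $\square$

### B. The Max-Min Problem

Let $\Gamma$ be the set of pairs $(p,q)\in\mathbb R^n\times\mathbb R^n$ such that
$$|p|=1,\qquad |p+q|=\alpha+\beta|q|,\tag{6}$$
and let $\Gamma_p=\{q:(p,q)\in\Gamma\}$. These are the normalized costates at which the simple-motion Hamiltonian vanishes. Each pair determines two weights, three headings, and the Defender's closing speed:
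$$s=|q|,\quad w=\alpha+\beta s,\quad u_T=p,\quad u_D=\frac qs,\quad u_A=\frac{p+q}{w},\quad W=|\beta u_D-u_A|.$$
The corresponding turn angles and turn-straight paths are denoted by $\psi_i$ and $\bar T,\bar A,\bar D$.

For given unit vectors $p$ and $u_D$, equation (6) reads
$$(\beta^2-1)s^2+2(\alpha\beta-p\cdot u_D)s=1-\alpha^2 .$$
It has exactly one positive root, so $(p,u_D)$ parametrizes $\Gamma$ smoothly. By the triangle inequality, $s$ lies between $s_-=(1-\alpha)/(\beta+1)$ and $s_+=(1-\alpha)/(\beta-1)$.

Define $\Phi=b_T(p)+b_D(q)-b_A(p+q)+rs$, that is,
$$\begin{aligned}\Phi(p,q;r)={}&p\cdot(T_0-A_0)+q\cdot(D_0-A_0)+rs\\&-R_Tg(\psi_T)-sR_Dg(\psi_D)+wR_Ag(\psi_A),\end{aligned}\tag{7}$$
and
$$\Phi^*(r)=\max_{|p|=1}\ \min_{q\in\Gamma_p}\Phi(p,q;r).\tag{8}$$
The first line of (7) is denoted by $\Phi_0$. It corresponds to simple motion, and $|\Phi-\Phi_0|\le C$.

We record some properties of $\Gamma$. The law of cosines in the triangle with sides $1,s,w$ gives
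$$p\cdot u_A-\alpha=\frac{1-\alpha^2+(\beta^2-1)s^2}{2w}\ge\frac1C,\qquad W^2-\alpha^2=\frac{(1-\alpha w)(\beta+\alpha s)}{ws}.\tag{9}$$
Next let $q,q'\in\Gamma_p$, and put $\eta_i=1-u_i\cdot u_i'$. Computing $|q'-q|^2$ in two ways gives
$$(s'-s)^2+2ss'\eta_D=\beta^2(s'-s)^2+2ww'\eta_A .$$
Since $w>\beta s$, we obtain
$$w'\eta_A\le\frac{s'\eta_D}{\beta},\qquad (q-q')\cdot(\beta u_D-u_A)=\beta s'\eta_D-w'\eta_A\ge\frac{\eta_D}{C}.\tag{10}$$

To each pair we attach a miss distance and an effective capture radius,
$$c=\max\{\Phi(p,q;r),0\},\qquad r'=r+\max\{-\Phi(p,q;r),0\}/s,\tag{11}$$
so that $\Phi(p,q;r')=c$. Its *mismatch* at time $t_f$ is
$$\mu=|\bar T(t_f)-\bar A(t_f)-cp|+|\bar A(t_f)-\bar D(t_f)-r'u_D|.\tag{12}$$

The function $\Phi^*$ is continuous, strictly increasing, and unbounded. Let $\hat r$ be the smallest radius $\hat r\ge r$ with $\Phi^*(\hat r)\ge0$. We call $(p,q)$ an *optimal pair* if $p$ attains the maximum and $q$ the corresponding minimum in (8) at radius $\hat r$. For such a pair, $c=\max\{\Phi^*(r),0\}$ and $r'=\hat r$. Thus, when $\Phi^*(r)<0$, the Attacker plans against a Defender with a larger capture radius.

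**Proposition 2.** *Let $(p,q)$ be an optimal pair with all $\psi_i\le\pi-\delta$, and let $L\ge K/\delta$. Then $\mu=0$ for some $t_f\ge L/C$. The same holds, without conditions involving $\delta$, if $\Phi$ is replaced by $\Phi_0$ and the turn-straight paths by straight paths from the initial positions.*

*Proof.* Put $d=|A_0-D_0|-r'$. If $r'=r$, then $d\ge L$. Otherwise $\Phi^*(r')=0$, and testing (8) with the direction of $T_0-A_0$ gives $0\ge L-\tilde sd-C$ for some $\tilde s\in[s_-,s_+]$. In both cases $d\ge L/C$.

The point $q$ minimizes $\Phi(p,\cdot\,;r')$ on $\Gamma_p$, whose normal is $\beta u_D-u_A\ne0$. Hence there is a Lagrange multiplier $t_f$ with
$$X_D+r'u_D-X_A+t_f(\beta u_D-u_A)=0.\tag{13}$$
Comparing $q$ with the element of $\Gamma_p$ directed along $A_0-D_0$ gives
$$s\big(u_D\cdot(D_0-A_0)+r'\big)\le-s_-d+C.$$
The scalar product of (13) with $u_D$ now yields $t_f\ge L/C$.

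Let $q'\in\Gamma_p$ differ from $q$, so that $\eta_D>0$. We use Proposition 1(b), the inequality $s'-s\ge u_D\cdot(q'-q)$, and then (10) and (13):
$$\begin{aligned}\Phi(p,q';r')-\Phi(p,q;r')&\ge(q'-q)\cdot(X_D+r'u_D-X_A)-\frac C\delta\eta_D\\&\ge\Big(\frac{t_f}C-\frac C\delta\Big)\eta_D>0.\end{aligned}\tag{14}$$
Thus the minimizer is unique.

By Danskin's theorem [18], the minimum of a continuous function over a compact set is differentiable in a parameter if the minimizer is unique and the function is $C^1$ near it. Its derivative is the partial derivative at the minimizer. Apply this in the coordinates $(p,u_D)$. Since $p$ is a maximizer, $(p,q)$ is a critical point of $\Phi(\cdot,\cdot\,;r')$ on $\Gamma$. The $q$-component of the Lagrange condition is (13), and the $p$-component is
$$X_T-X_A+t_f(\alpha p-u_A)=c'p$$
for some scalar $c'$. Take the scalar product of this equation with $p$ and of (13) with $q$, and add. Since $w=\alpha+\beta s$, the result is $c'=\Phi(p,q;r')=c$. By (4), the two Lagrange equations say that $\mu=0$.

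For $\Phi_0$, the $X_i$ are the initial positions and the error terms are absent. $\square$

This construction contains that of [7]. For $\Phi_0$ with $r'=0$, the interception point $I$ lies on the Apollonius circle, and $c=\alpha|A_0-I|\pm|T_0-I|$. The relation $p+su_D=wu_A$ is the stationarity condition behind the sixth-order equation. If $c=0$, the law of cosines shows that $|A_0-T_0|$, $|A_0-D_0|$, $|D_0-T_0|$ are in the ratio $s:1:w$. Then $w=\alpha+\beta s$ says that $\alpha$ equals the critical speed ratio of [7],
$$\bar\alpha=\frac{|D_0-T_0|-\beta|A_0-T_0|}{|A_0-D_0|}.$$

## IV. Optimal Strategies

### A. A Guidance Law for Both Missiles

Let the pursuer and evader $(P,E)$ be either $(D,A)$ or $(A,T)$, with speeds $V>U$. Fix headings $u_P,u_E$ and a constant offset $z$, and suppose that $|\bar E(t_f)-\bar P(t_f)-z|\le\mu$. The pursuer's task is to bring $Z=E-P-z$ to zero. Put
$$N=V+U,\quad G=V-U,\quad \Omega=\frac{a_P-a_E}{N},\quad t_2=t_1+\frac{2UV}{(a_P-a_E)\sqrt{V^2-U^2}}.$$

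Parallel navigation along a unit vector $e$ answers the evader velocity $v$, $|v|=U$, with
$$\Pi_e(v)=v+\rho e,\qquad \rho=k-e\cdot v,\qquad k=\sqrt{V^2-U^2+(e\cdot v)^2}.\tag{15}$$
Here $|\Pi_e(v)|=V$ and $G\le\rho\le N$.

The map $\Pi_e(v)$ is 1-Lipschitz in $v$, because it keeps the component normal to $e$ and replaces $e\cdot v$ by $k$. It is $N$-Lipschitz in the angle of $e$. Indeed, its derivative in a unit direction $e'\perp e$ is $\rho\big(e'-(v\cdot e')e/k\big)$, whose norm is at most $\rho V/k\le N$.

Write $Vu_P-Uu_E=\lambda e_0$ with $\lambda>0$ and $|e_0|=1$. Then $G\le\lambda\,u_P\cdot e_0\le\lambda\le N$. Let $\perp$ denote projection orthogonal to $e_0$, and set
$$\bar y=Vu_P^\perp=Uu_E^\perp,\qquad \Lambda(y)=y+\sqrt{V^2-|y|^2}\,e_0 .$$
Thus $\Lambda(\bar y)=Vu_P$ and $\Lambda(v^\perp)=\Pi_{e_0}(v)$. The guidance law has three stages.

1. On $[0,t_1]$, follow $\bar P$.
2. On $[t_1,t_2]$, use $v_P=\Lambda(y)$ with $y=(1-\theta)\bar y+\theta v_E^\perp$, where $\theta$ increases linearly from $0$ to $1$.
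3. After $t_2$, use $v_P=\Pi_{e(t)}(v_E)$. The axis $e(t)$ starts at $e_0$ and rotates toward $Z$ at rate $\Omega$, in the plane of $e_0$ and $Z(t_2)$. It is frozen as soon as it points along $Z$.

**Proposition 3.** *Let $B=\mu+2Nt_2+N/\Omega$, and suppose $Gt_f\ge4B$. Then the guidance law is an admissible strategy. For every evader path there is $t^*>t_2$ with $Z(t^*)=0$. Moreover, on $[t_2,t^*]$ we have $u_P\cdot Z\ge0$ and*
$$\sqrt{2V\ell_P}\le\sqrt{2U\ell_E}+\frac{2N(\mu+\Delta)}{G\sqrt{t_f}},\qquad \Delta=\int_0^{t_2}|v_E-\bar v_E|\,dt.\tag{16}$$

*Proof.* We first check admissibility. The velocity is continuous between stages. In stage 3, $|\dot v_P|\le a_E+N\Omega=a_P$.

In stage 2 put $y_E=v_E^\perp$ and $M(y)=I-yy^{\mathsf T}/V^2$. Then $|\Lambda'(y)\xi|^2=\xi^{\mathsf T}M(y)^{-1}\xi$ for $\xi\perp e_0$. The matrix function $M$ is concave and is positive definite on $|y|\le U$. Hence $M(y)\succeq\theta M(y_E)$, and
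$$|\Lambda'(y)\,\theta\dot y_E|^2\le\theta\,|\Lambda'(y_E)\dot y_E|^2=\theta\,\big|\tfrac{d}{dt}\Pi_{e_0}(v_E)\big|^2\le a_E^2 .$$
The remaining part of $\dot v_P$ is $\dot\theta\,\Lambda'(y)(y_E-\bar y)$. Its norm is at most $2UV\dot\theta/\sqrt{V^2-U^2}=a_P-a_E$. Thus $|\dot v_P|\le a_P$.

We next show that $Z$ reaches zero. We have $|Z(t_1)-\lambda t_fe_0|\le\mu+2Nt_1$ and $|\dot Z|\le N$. Therefore
$$|Z-\lambda t_fe_0|\le B\le Gt_f/4\qquad\text{on }[t_1,t_2+1/\Omega],$$
and $u_P\cdot Z>0$ on this interval. On $[0,t_2]$, the derivative of $Z^\perp$ differs from its value on the turn-straight paths by $(1-\theta)(v_E-\bar v_E)^\perp$, where $\theta=0$ in stage 1. Consequently $|Z(t_2)^\perp|\le\mu+\Delta\le B$.

In stage 3, $\dot Z=-\rho e$, so $Z$ stays in the plane of rotation. Let $\zeta\ge0$ be its component normal to $e(t)$. While the axis rotates,
$$\dot\zeta=-\Omega\,e\cdot Z,\qquad \tfrac d{dt}(e\cdot Z)=-\rho+\Omega\zeta\ge-N.$$
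Since $e_0\cdot Z(t_2)\ge\lambda t_f-\mu-2Nt_2$, we have $e\cdot Z\ge\lambda t_f-B\ge3\lambda t_f/4$ during the first radian of rotation. The rotation therefore stops after an angle
$$\chi\le\frac{4(\mu+\Delta)}{3\lambda t_f}\le\frac13 .$$
The stopping condition is met transversally, and $\chi\to0$ as $Z(t_2)^\perp\to0$, so the law depends continuously on the evader's path. After the rotation, $Z$ shrinks along a fixed ray at rate at least $G$. It vanishes at a time $t^*$ with
$$t^*-t_2\le\frac1\Omega+\frac{5\lambda t_f}{4G}\le\frac{3\lambda t_f}{2G},$$
and $u_P\cdot Z\ge0$ until then.

It remains to bound the loss. The function $|\Lambda(y)-Vu_P|^2=2V^2-2Vu_P\cdot\Lambda(y)$ is convex, because $u_P\cdot e_0>0$, and it vanishes at $\bar y$. In stage 2 this gives
$$|v_P-Vu_P|\le|\Pi_{e_0}(v_E)-\Pi_{e_0}(Uu_E)|\le|v_E-Uu_E|.$$
In stage 3 the same bound holds with $N\chi$ added. Take $L^2$ norms over $[t_1,t]$ and apply Proposition 1. The added term contributes at most $N\chi\sqrt{t^*-t_2}\le2N(\mu+\Delta)/(G\sqrt{t_f})$, which proves (16). $\square$

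Squaring (16) gives, for every $\kappa\in(0,1]$,
$$\ell_P\le(1+\kappa)\frac UV\,\ell_E+\frac{C(\mu+\Delta)^2}{\kappa t_f}\qquad\text{on }[t_2,t^*].\tag{17}$$
We always have $\Delta\le C$. If $\psi_E\le\pi-\delta$, Proposition 1(a) and the Cauchy-Schwarz inequality also give
$$\Delta^2\le(C/\delta)\,\ell_E(t)\qquad\text{for }t\ge t_2.\tag{18}$$
Inequality (18) is what makes the solution exact. An evader that exploits the pursuer's initial turn incurs a loss of its own, and at long range this loss outweighs the cost of the pursuer's correction.

### B. Guarantees for the Two Sides

A pair $(p,q)\in\Gamma$ determines the following strategies.

- The Target follows $\bar T$.
- The Defender applies the guidance law against the Attacker, with offset $z=r'u_D$.
- The Attacker applies the guidance law against the Target, with offset $z=cp$.

**Proposition 4.** *Let $(p,q)\in\Gamma$ have mismatch $\mu$ at a time $t_f\ge K(1+\mu)$, and let $W\ge\alpha+\varepsilon$ with $\varepsilon\in(0,1]$. Then*
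$$c-\frac{C(1+\mu)^2}{t_f}\le J^-\le J^+\le c+\frac{C(1+\mu)^2}{\varepsilon t_f}.\tag{19}$$
*If, in addition, $\mu=0$, all $\psi_i\le\pi-\delta$, and $t_f\ge K/(\delta\varepsilon^2)$, then the team's strategy guarantees $J\ge c$ and the Attacker's strategy guarantees $J\le c$. The lower bounds do not require the condition on $W$, and for them one may take $\varepsilon=1$.*

*Proof.* Define
$$f=p\cdot(T-A)-c,\qquad h=u_D\cdot(A-D)-r'.$$
Then $|T-A|\ge c+f$, and interception is impossible while $h>0$. By (9) and (12), both $f(0)$ and $h(0)$ are at least $t_f/C-\mu-C$. Hence $f$ and $h$ are positive on $[0,t_2]$, for either missile's $t_2$ and whatever the players do.

For $t\ge t_1$ we have $u_i\cdot x_i=b_i(u_i)+V_it-\ell_i$. Using $p+su_D=wu_A$, $\alpha+\beta s=w$, and $\Phi(p,q;r')=c$, we find that all admissible paths satisfy
$$f=sh+w\ell_A-\ell_T-s\ell_D .\tag{20}$$

Consider the team's strategy. There is nothing to prove if $c=0$, so let $c>0$, in which case $r'=r$. By Proposition 3, $|A-D|=r$ at time $t^*$, so $t_c\le t^*$. On $[t_2,t^*]$ we have $h=u_D\cdot Z\ge0$ and $\ell_T=0$. Apply (17) with $\kappa=\min\{1,\beta^2-1\}$, so that $(1+\kappa)/\beta\le\beta$. Since $w-\beta s=\alpha$, identity (20) gives
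$$f\ge\alpha\ell_A-\frac{C(\mu+\Delta)^2}{t_f}\qquad\text{on }[t_2,t^*].$$
This proves the lower bound in (19). Under the additional hypotheses, (18) gives $f\ge0$, and hence $J\ge c$.

Now consider the Attacker's strategy. At its time $t^*$ we have $T-A=cp$, so $f(t^*)=0$. Let $\bar h$ be $h$ evaluated with $\bar D$ in place of $D$. Every Defender path satisfies $h=\bar h+\ell_D\ge\bar h$. By (9), $1-\alpha w\ge\varepsilon/C$. Apply (20) with $\bar D$, and (17) with $\kappa=(1-\alpha w)/2$:
$$s\bar h(t^*)=\ell_T(t^*)-w\ell_A(t^*)\ge\frac\varepsilon C\,\ell_T(t^*)-\frac{C(\mu+\Delta)^2}{\varepsilon t_f}.$$
Thus $\bar h(t^*)\ge-\omega$, where $\omega=C(1+\mu)^2/(\varepsilon t_f)$. Under the additional hypotheses, (18) allows us to take $\omega=0$.

After $t_1$, the function $\bar h$ decreases at rate at least $\beta-1$. Therefore $t_c\ge t^*-\omega/(\beta-1)$. The separation $|T-A|$ changes at rate less than $2$, so $J\le c+2\omega/(\beta-1)$. $\square$

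### C. Value of the Game

**Theorem 1.** *Assume (2), and let $n\ge2$ and $r\ge0$. Suppose that an optimal pair satisfies*
$$\max_i\psi_i\le\pi-\delta,\qquad W\ge\alpha+\varepsilon,\qquad L\ge\frac{K}{\delta\varepsilon^2}$$
*for some $\delta>0$ and $\varepsilon\in(0,1]$. Then the game has the value*
$$J^-=J^+=\max\{\Phi^*(r),0\},$$
*and the strategies of Section IV-B form a saddle point. When both sides use them, the three vehicles follow their turn-straight paths. In particular, the Attacker can force a hit if and only if $\Phi^*(r)\le0$.*

*Proof.* Proposition 2 gives $\mu=0$ at a time $t_f\ge L/C$. Proposition 4 then shows that both sides guarantee $c=\max\{\Phi^*(r),0\}$.

If $\mu=0$ and the evader follows $\bar E$, stage 2 of the guidance law gives $v_P=Vu_P$ and stage 3 requires no rotation. Thus $T=\bar T$ implies $A=\bar A$, which implies $D=\bar D$. $\square$

Since $W\ge\beta-1$, the closing-speed condition holds in every geometry when $\beta>1+\alpha$. The angular margin required by the theorem is then only of order $1/L$.

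The hypotheses can also be checked on the simple-motion solution. Dilate a configuration with $A_0\ne T_0$ and $A_0\ne D_0$, keeping the velocities and $r$ fixed. After rescaling, $\Phi$ converges uniformly to $\Phi_0$, so optimal pairs accumulate at optimal pairs of $\Phi_0$ for point capture. If all of the latter have $W>\alpha$ and turn angles below $\pi$, Theorem 1 applies to every sufficiently large dilation.

The saddle point uses little information. After the initial computation, the Target flies open loop, the Defender observes only the Attacker, and the Attacker observes only the Target. Under the hypotheses of Theorem 1, communication in flight therefore cannot improve the team's guaranteed miss distance.

The condition on $W$ can be dropped, with $\varepsilon=1$, when $c\ge\alpha(t_f+\pi t_1/\delta)$. This corresponds to the case in [7] where the Target starts outside the Apollonius circle. The Attacker then simply follows $\bar A$, and cannot be intercepted before $t_f$. At that time Proposition 1 and the Cauchy-Schwarz inequality give
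$$|T-\bar T|^2\le2\alpha(t_f+\pi t_1/\delta)\,\ell_T\le2c\ell_T .$$
Hence $|T-\bar A|^2=c^2-2c\ell_T+|T-\bar T|^2\le c^2$.

The next result covers all initial headings, including exact reversals.

**Theorem 2.** *Assume (2). Let $(p,q)$ be an optimal pair for the simple-motion function $\Phi_0$. Suppose that $W\ge\alpha+\varepsilon$ with $\varepsilon\in(0,1]$, and that $L\ge K$. Then, for arbitrary initial headings, both $J^-$ and $J^+$ lie within $C/(\varepsilon L)$ of*
$$\max\big\{0,\ \Phi_0(p,q;r)-R_Tg(\psi_T)-sR_Dg(\psi_D)+wR_Ag(\psi_A)\big\}.\tag{21}$$

*Proof.* By Proposition 2, the straight paths have zero mismatch at a time $t_f\ge L/C$, with $c$ and $r'$ computed from $\Phi_0$. Passing to turn-straight paths moves each position at time $t_f$ by at most $C$. Passing from $\Phi_0$ to $\Phi$ changes $c$ and $r'$ in (11) by at most $C$. Hence $\mu\le C$. The new $c$ is (21), and (19) completes the proof. $\square$

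The proof applies equally to any pair whose straight paths have zero mismatch at a time $t_f\ge L/C$.

## V. Critical Defender Speed

If $\beta<1+\alpha$, a Defender that approaches from astern can have $W<\alpha$. By (9), this means $\alpha w>1$. A Target maneuver that the Attacker must copy then costs the Attacker more, in the balance (20), than it costs the Target. We show that the Target can force such copying.

**Theorem 3.** *Let $1<\beta<1+\alpha$, $n=2$, and $r=0$. There are acceleration bounds satisfying (2) and a number $J_0>0$ with the following property. For a unit vector $e$ and every sufficiently large $t_f$, the state*
$$x_i(0)=-V_it_fe,\qquad v_i(0)=V_ie$$
*has $\Phi^*(0)=0$, and has an optimal pair with zero turn angles and $W=\beta-1$. Nevertheless $J^-\ge J_0$.*

*Proof.* We first evaluate $\Phi^*$, for any fixed acceleration bounds. Here
$$\Phi_0=(\beta-1)t_f\,(s_+p-q)\cdot e.$$
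The pair $(e,s_+e)$ has zero turn angles, gives $\Phi=0$, and satisfies (13). By (14), it attains the minimum over $\Gamma_e$.

For another $p$, let $q$ maximize $q\cdot e$ on $\Gamma_p$. Then $\beta u_D-u_A$ is a multiple of $e$, and (10) shows that the multiple is positive. Apply (10) with $q'=s_+p$, for which $u_A'=u_D'=p$. This gives $\Phi_0\le-t_f\eta_D/C$. It also shows that $u_D$ and $u_A$, and hence $e$, lie within $C\sqrt{\eta_D}$ of $p$. Thus $g(\psi_A)\le C\eta_D$, and $\Phi\le0$ for large $t_f$. So $\Phi^*(0)=0$, and $(e,s_+e)$ is optimal for both $\Phi$ and $\Phi_0$.

We now construct the team's strategy. Shift time so that play starts at $-t_f$. Let $y_i$ be the coordinate of vehicle $i$ normal to $e$, and let $\ell_i=V_it-e\cdot x_i$. Then
$$f=e\cdot(T-A)=-(1-\alpha)t+\ell_A-\ell_T,\qquad h=e\cdot(A-D)=-(\beta-1)t-\ell_A+\ell_D .$$
Identity (20) holds at all times, with $s=s_+$ and $w=1+s>1/\alpha$. Take
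$$a_T=1+\zeta^2,\qquad a_A=1+2\zeta^2,\qquad a_D=M/\zeta^2,$$
where $M$ is a large constant and $\zeta$ is small. Then choose $\tau>0$ small in terms of $\zeta$. Below, the constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$. The notation $o(\cdot)$ refers to $\tau\to0$ with $\zeta$ fixed. All estimates are uniform in the Attacker's path and in $t_f\ge\pi+1$.

Until time $-\tau$, the Target flies straight and the Defender uses $v_D=\Pi_e(v_A)$. During this period $y_D=y_A$, $\ell_D\le\ell_A$, and $f\ge(1-\alpha)\tau$.

If $\ell_A(-\tau)\ge\tau^5$, the team continues in the same way. Interception occurs when $h$ reaches zero. From $-\tau$ until then, (20) gives $f\ge\ell_A\ge\tau^5$, which settles this case.

Suppose instead that $\ell_A(-\tau)<\tau^5$. By the turn limit, a heading error $\psi$ at time $-\tau$ implies an earlier loss of at least $g(\psi)/a_A$. Hence $\psi=o(\tau)$. Introduce the zero-effort miss
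$$m=y_T-y_A-t(\dot y_T-\dot y_A),\qquad \dot m=|t|(\ddot y_T-\ddot y_A)\quad(t\le0).$$
After a reflection we may assume $m(-\tau)\ge0$. The team proceeds as follows.

- The Target uses $\ddot y_T=1$ until time $-\sigma$, where $\sigma=\tau/\sqrt2$. If $m(-\sigma)\ge2\zeta^2\tau^2$, it keeps this control. Otherwise it reverses to $\ddot y_T=-1$, which gives $y_T(0)=0$. After time $\tau$ it flies straight.
- The Defender uses $y_D=Y+\theta\,(y_A-Y)$. Here $Y$ is the affine function tangent to $y_A$ at $-\tau$, and $\theta$ is a fixed smooth step, rescaled to rise from $0$ to $1$ on $[-2\zeta\tau,-\zeta\tau]$.

On $[-\tau,\tau]$ we have $\dot y_T,\dot y_A=O(\tau)$, $\dot y_D=O(\tau/\zeta)$, and $\ddot y_D=O(\zeta^{-2})$. The controls are therefore admissible for large $M$ and small $\tau$. From time $-\zeta\tau$ onward, the Defender is again using $\Pi_e$.

On $[-\tau,\tau]$ we also have $\dot\ell_i=\dot y_i^2/(2V_i)+o(\tau^2)$ and $\ell_i=o(\tau^2)$, and $f$ is decreasing. Thus $h$ vanishes at a time $t^*=o(\tau^2)$. Since $y_D=y_A$ at that time, $t_c\le t^*$.

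First let $|m(0)|\ge\zeta^2\tau^2$. This always holds when the Target does not reverse, because then $\dot m\ge-2\zeta^2|t|$. We have $|y_T-y_A|\ge\zeta^2\tau^2/2$ for $|t|\le\tau^2$, and $f\ge(1-\alpha)\tau^2/2$ for $t\le-\tau^2$. This settles the case.

Finally, let the Target reverse and let $|m(0)|<\zeta^2\tau^2$. We have $\dot m\ge-2\zeta^2|t|$ on $[-\tau,-\sigma]$ and $\dot m\le2\zeta^2|t|$ on $[-\sigma,0]$. Together with $m(-\tau)\ge0$ and $m(-\sigma)<2\zeta^2\tau^2$, this gives
$$m(-\tau)+\int_{-\tau}^0|t|\,|\ddot y_T-\ddot y_A|\,dt=O(\zeta^2\tau^2).$$
Splitting the interval at $-\zeta\tau$ shows that $\dot y_A-\dot y_T=O(\zeta\tau)$ on $[-\tau,0]$. So the Attacker has copied the weave.

Moreover, $Y(0)=-m(-\tau)$ and $y_A(0)=-m(0)$. Hence $y_A-Y=O(\zeta\tau^2)$ on $[-2\zeta\tau,0]$. It follows that $\dot y_D=O(\tau)$ there, while $\dot y_D=o(\tau)$ on $[-\tau,-2\zeta\tau]$. Write $\frac12\int_{-\tau}^0\dot y_T^2\,dt=k_0\tau^3$, where $k_0>0$ is an absolute constant. At time $t^*$,
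$$\ell_T=k_0\tau^3/\alpha+o(\tau^3),\qquad \ell_A=k_0\tau^3+O(\zeta\tau^3),\qquad \ell_D=O(\zeta\tau^3).$$
By (20),
$$f(t^*)=(w-1/\alpha)\,k_0\tau^3+O(\zeta\tau^3).$$
For small $\zeta$ this is at least a fixed positive multiple of $\tau^3$. Since $f$ is decreasing, the same bound holds on $[-\tau,t^*]$.

Every case gives a positive lower bound on $J$ that is independent of $t_f$. Let $J_0$ be the least of them. $\square$

Thus the closing-speed hypothesis of Theorems 1 and 2 is automatic for $V_D>V_A+V_T$. It cannot be removed from either theorem for any $V_D$ strictly between $V_A$ and $V_A+V_T$.

## VI. Examples

*Example 1. The turn limit changes the winner.* Let $n=2$ and $r=0$. The Attacker starts at $(0,0)$ with heading $e=(1,0)$, and the Defender starts at $(d,0)$ with heading $-e$. The Target starts at $(x,-R_T)$ with heading $(0,1)$.

Take $p=e$ and $q=-s_-e$. Then $u_A=e$, $W=\beta+1$, $\psi_T=\pi/2$, and $\psi_A=\psi_D=0$. The Target's turn ends on the first axis, so $\mu=0$ at $t_f=(d-r')/(\beta+1)$. For $x,d\ge K$, Proposition 4 gives the exact value
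$$\max\Big\{0,\ x-\frac{1-\alpha}{\beta+1}\,d-\Big(\frac\pi2-1\Big)R_T\Big\}.$$
If $0<x-s_-d\le(\pi/2-1)R_T$, then $\alpha>\bar\alpha$, so the simple-motion criterion predicts escape. With turn limits, the Attacker forces a hit.

*Example 2. Correcting a simple-motion solution.* The second example of [7] has $\alpha=0.5$, $\beta=1/0.93$, $r=0$, $A_0=(6,0)$, $D_0=(-6,0)$, and $T_0=(3.1,2.7)$. Its interception point is approximately $(0.293,3.539)$. The corresponding headings give $s\approx0.299$, $w\approx0.821$, and $W\approx1.79>\alpha$.

Multiply all positions by a large factor $S$. Let the Attacker initially point at the Target, and let the other two vehicles point at the Attacker. Then $\psi_T\approx2.68$, $\psi_D\approx0.512$, and $\psi_A\approx0.195$. Formula (21), with rounded coefficients, is
$$0.428\,S-2.24\,R_T-0.0066\,R_D+0.0010\,R_A .$$
With exact coefficients its error is $O(1/S)$. For comparable turn radii, nearly all of the correction comes from the Target's turn.

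## VII. Conclusions

The active target defense game was solved at long range for three turn-limited vehicles with ordered speeds and accelerations. When no vehicle must reverse its course and the Defender's closing speed exceeds the Target's speed, the value is exactly the positive part of (8). Under the same closing-speed condition and for arbitrary headings, three explicit turning terms correct the simple-motion solution up to an error of order $1/L$. For $V_D<V_A+V_T$, a late weave can beat the formula at arbitrarily long range. The value in such slow stern chases remains open, as do short-range engagements and the case of a Defender less maneuverable than the Attacker.

## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] R. L. Boyell, "Defending a moving target against missile or torpedo attack," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 12, 1976.

[3] T. Shima, "Optimal cooperative pursuit and evasion strategies against a homing missile," *J. Guid. Control Dyn.*, vol. 34, 2011.

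[4] A. Perelman, T. Shima, and I. Rusnak, "Cooperative differential games strategies for active aircraft protection from a homing missile," *J. Guid. Control Dyn.*, vol. 34, 2011.

[5] S. Rubinsky and S. Gutman, "Three-player pursuit and evasion conflict," *J. Guid. Control Dyn.*, vol. 37, 2014.

[6] O. Prokopov and T. Shima, "Linear quadratic optimal cooperative strategies for active aircraft protection," *J. Guid. Control Dyn.*, vol. 36, 2013.

[7] E. Garcia, D. W. Casbeer, and M. Pachter, "Active target defense differential game with a fast defender," arXiv:1502.02747, 2015.

[8] M. Pachter, E. Garcia, and D. W. Casbeer, "Toward a solution of the active target defense differential game," *Dyn. Games Appl.*, vol. 9, 2019.

[9] E. Garcia, D. W. Casbeer, and M. Pachter, "The complete differential game of active target defense," arXiv:2002.04054, 2020.

[10] T. Zhao, Z. Ji, and L. Zhao, "Three-dimensional active defense of a surface target," arXiv:2611.39327, 2026.

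[11] D. W. Casbeer, E. Garcia, Z. E. Fuchs, and M. Pachter, "Cooperative target defense differential game with a constrained-maneuverable defender," *IEEE Conf. Decision and Control*, 2015.

[12] Z. E. Fuchs, D. W. Casbeer, and E. Garcia, "Singular analysis of a multi-agent, turn-constrained, defensive game," *American Control Conf.*, 2016.

[13] E. Cockayne, "Plane pursuit with curvature constraints," *SIAM J. Appl. Math.*, vol. 15, 1967.

[14] G. T. Rublein, "On pursuit with curvature constraints," *SIAM J. Control*, vol. 10, 1972.

[15] A. Chaudhari and D. Chakraborty, "A time-optimal feedback control for a particular case of the game of two cars," arXiv:2001.01414, 2020.

[16] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *Amer. J. Math.*, vol. 79, 1957.

[17] L. A. Petrosjan, *Differential Games of Pursuit*. World Scientific, 1993.

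[18] J. M. Danskin, "The theory of max-min, with applications," *SIAM J. Appl. Math.*, vol. 14, 1966.
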